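# Auxiliary Variables in Semidefinite Relaxations of Fractional Programs: An Exact Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis described the convex envelope of $x/y$ by linear matrix inequalities with auxiliary variables. We determine how many such variables are unavoidable when matrices of any size are allowed. Consider $\sum_{i=1}^n x_i/y_i$ in $2n$ distinct variables over a full-dimensional box in the open positive orthant. Call a term *wide* if $y_i^U/y_i^L\ge\sqrt{x_i^U/x_i^L}$, and *narrow* otherwise. With $r$ wide and $s$ narrow terms, the least number of auxiliary variables in an exact semidefinite description of the epigraph of the convex envelope is $r+\min\{s,1\}$. Thus every wide term needs its own variable, while all narrow terms can share one, at the price of exponentially large matrices. The lower bound follows from a general criterion, proved by descent over a family of real closed fields. The criterion also gives a sharp bound for functions that are concave in a scalar variable and have spectrahedral epigraphs at its two bounds.

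**Key words:** Convex Envelopes, Fractional Programs, Semidefinite Relaxations, Extended Formulations, Real Closed Fields

## 1. Introduction

This paper develops a technique for proving that auxiliary variables cannot be removed from a semidefinite relaxation. We apply it first to sums of fractional terms, where we also give matching constructions, and then to other functions.

Nonlinear underestimators of $x/y$ were proposed by Quesada and Grossmann [12] and by Zamora and Grossmann [19]. Tawarmalani and Sahinidis [18] obtained the convex envelope over a rectangle and showed that it is semidefinite representable. Later work covers envelopes generated by finitely many convex sets [10], bivariate functions over polytopes [11], a quadratic equation over a polytope [15], and the simultaneous convexification of ratios [8].

The formulation in [18] uses two auxiliary variables for one term, and hence $3n-1$ for the epigraph of a sum of $n$ terms. Its authors note that Fourier–Motzkin elimination removes one variable per term. They also derive a closed form, but it involves a case distinction, and so they retain the lifted description. We ask how far the elimination could be carried by any method.

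Known lower bounds mostly concern the size of the matrices [2, 6, 7], or whether a description exists at all, with auxiliary variables [4, 16] or without them [9, 13]. The closest result known to us is due to Conforti, Di Summa and Faenza [5]. They show that the convex hull of two polytopes in $\mathbb R^d$ may need $\Omega(d)$ auxiliary variables in every *linear* formulation of *polynomial size*. Their size restriction is essential, since a polytope can always be described in its own space. Our main bounds apply to semidefinite formulations of every size, and they are exact.

Section 2 collects preliminaries, and Section 3 proves the general lower bound. In Section 4, we establish the count $r+\min\{s,1\}$ for sums in distinct variables over a positive box. We extend it to numerators of arbitrary sign and bound the size of formulations with few variables. Section 5 treats other functions. In particular, it gives two spectrahedra in $\mathbb R^d$ whose convex hull needs exactly $d-2$ auxiliary variables.

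## 2. Overview of Semidefinite Formulations

**DEFINITION 2.1.** A *formulation* of a convex set $C\subseteq\mathbb R^d$ is a real symmetric matrix $A(\xi,w)$, affine in $(\xi,w)\in\mathbb R^d\times\mathbb R^k$, such that
$$C=\{\xi \mid A(\xi,w)\succeq0\text{ for some }w\}.$$
The least possible $k$ is denoted by $\operatorname{aux}(C)$. It is infinite if no formulation exists.

Block diagonal matrices accommodate any finite number of linear, convex quadratic, second-order cone and semidefinite constraints. Fixing or identifying coordinates of $\xi$ cannot increase $\operatorname{aux}$, and $\operatorname{aux}(C\times D)\le\operatorname{aux}(C)+\operatorname{aux}(D)$.

An affine function $\ell$ is *valid* if it is nonnegative on $C$. It *cuts* $C$ if it takes both signs there. We call a nonzero valid $\ell$ *extreme* if it vanishes somewhere on $C$ and, whenever it is a sum of two valid functions, both are multiples of $\ell$.

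If a convex function is differentiable at an interior point of its domain, then the tangent inequality at that point is extreme for the epigraph. Indeed, both summands vanish at the point of tangency, where the supporting hyperplane is unique.

The following normalization is standard (cf. [13]).

**LEMMA 2.2.** *If $C$ has interior points, any formulation can be made strictly feasible without increasing $k$ or the order of the matrix.*

*Proof.* The affine hull of $\{A\succeq0\}$ projects onto $\mathbb R^d$. It can therefore be parametrized by $\xi$ and at most $k$ further variables, and we may assume that $\{A\succeq 0\}$ has an interior point. Let $v$ be in the kernel of $A$ at this point. The affine function $v^TAv$ is nonnegative nearby, so it vanishes identically. Hence $Av=0$ nearby, and therefore everywhere. Restrict $A$ to the orthogonal complement of this kernel. ∎

Suppose that $A$ is strictly feasible and has the constant $1$ as a diagonal block. By semidefinite programming duality, $\ell(\xi)$ is valid if and only if it has a *certificate*, that is, a matrix $Z\succeq0$ with $\langle Z,A(\xi,w)\rangle=\ell(\xi)$ identically.

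This notion makes sense over any ordered field $E\supseteq\mathbb R$. For $\ell\neq0$, diagonalization of $Z$ by congruence gives
$$\ell=\sum_{i=0}^m d_i\,v_i^TAv_i,\qquad d_i>0, \tag{1}$$
with all data in $E$. Carathéodory's elimination also stays within $E$, and it makes the affine functions $v_i^TAv_i$ linearly independent. We then call (1) *reduced*.

**LEMMA 2.3.** *If $\ell$ is extreme and (1) is reduced over $\mathbb R$, then the vectors of $w$-coefficients of the functions $v_i^TAv_i$ span a space of dimension $m$.*

*Proof.* Suppose that $\ell'=\sum e_i\,v_i^TAv_i$ does not involve $w$. For small $\epsilon>0$, both $\ell\pm\epsilon\ell'$ are valid, so $\ell'$ is a multiple of $\ell$. By independence, $(e_i)$ is a multiple of $(d_i)$. The linear relations among the $m+1$ coefficient vectors thus form a line. ∎

We call a function with values in $\mathbb R\cup\{+\infty\}$ *spectrahedral* if it is finite somewhere and its epigraph has a formulation with $k=0$. An example is $a^2/b$ on $b\ge0$, with $0/0=0$. The classical Kronecker sum lets us add such functions without new variables.

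**LEMMA 2.4.** *If $G_1$ and $G_2$ are spectrahedral and are finite at a common point, then $\max\{G_1,G_2\}$ and $G_1+G_2$ are spectrahedral.*

*Proof.* For the maximum, use a block diagonal matrix. For the sum, let $zB_j+A_j(\xi)\succeq0$ describe the epigraph of $G_j$. Necessarily $B_j\succeq0$ and $B_j\ne0$. We claim that $z\ge G_1+G_2$ is equivalent to
$$z\,B_1\otimes B_2+A_1\otimes B_2+B_1\otimes A_2\succeq0. \tag{2}$$
If $z=z_1+z_2$ with $z_j\ge G_j$, then the matrix equals $(z_1B_1+A_1)\otimes B_2+B_1\otimes(z_2B_2+A_2)$, and (2) holds.

Conversely, let $z_j$ be the supremum of $-v^TA_jv/v^TB_jv$ over all $v$ with $v^TB_jv>0$. Testing (2) on vectors $v_1\otimes v_2$ shows that both suprema are finite and that $z_1+z_2\le z$. The vectors with $v^TB_jv>0$ are dense, so $z_jB_j+A_j\succeq0$. ∎

We also use three classical facts (see, e.g., [3]).

- *Newton–Puiseux.* The Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.
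- *Artin–Schreier.* The fixed field of an automorphism of order two of an algebraically closed field is real closed. Every ordered field has a real closure $R$, and $R(\sqrt{-1})$ is algebraically closed.
- *Tarski's principle.* A first-order statement about ordered fields, with real parameters, holds in $\mathbb R$ if and only if it holds in any given real closed extension of $\mathbb R$.

## 3. A Lower Bounding Technique

Consider a polynomial family of inequalities that are extreme on one orthant of the parameter space and invalid on the others. We show that each wall of this orthant costs a variable.

The model for this statement is the theory of fans in real algebraic geometry, which shows that an orthant of $\mathbb R^r$ cannot be described by fewer than $r$ strict polynomial inequalities [1]. Here the weights in (1) play the role of the polynomials. The difficulty is that they are algebraic functions of the parameters, which may branch along the walls. We overcome it by averaging conjugate certificates. Real closed fields were used in [4, 16] for a different purpose, namely to rule out formulations altogether.

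**THEOREM 3.1.** *Let $C$ be a convex set with interior points. Let $\ell_{u,t}$ be affine functions whose coefficients are real polynomials in $(u,t)\in\mathbb R\times\mathbb R^r$, where $r\ge0$. Suppose that, for some $\eta>0$ and some nonempty open interval $I$:*

*(a) $\ell_{u,t}$ is extreme whenever $u\in I$ and $t\in(0,\eta)^r$;*

*(b) $\ell_{u,t}$ cuts $C$ whenever $u\in I$ and $t\in(-\eta,\eta)^r$ has a negative coordinate.*

*Put $q=r$, or $q=r+1$ if in addition there is a nonempty open interval $J$ such that:*

*(c) $\ell_{u,t}$ cuts $C$ whenever $u\in J$ and $t\in(-\eta,\eta)^r$.*

*Then $\operatorname{aux}(C)\ge q$. More generally, $\operatorname{aux}(C\times D)\ge q+\operatorname{aux}(D)$ for every convex set $D$ with interior points.*

The first assertion is the case $D=\mathbb R^0$ of the second, whose proof occupies the rest of this section. We may assume that $k=\operatorname{aux}(C\times D)$ is finite. Fix a strictly feasible formulation $A(\xi,\zeta,w)$ of $C\times D$ with $w\in\mathbb R^k$ and with a diagonal block $1$.

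### 3.1. A FAMILY OF REAL CLOSED FIELDS

Regard $u,t_1,\dots,t_r$ as indeterminates, and let $\Omega_0$ be an algebraic closure of $\mathbb C(u)$. Order $\mathbb R(u)$ by taking signs immediately to the right of a point of $I$. Embed the corresponding real closure in $\Omega_0$ over $\mathbb R(u)$, and let $c$ be the involution of $\Omega_0$ that fixes it.

If $q=r+1$, construct $c'$ in the same way from $J$ and put $\rho=c'c$. Both involutions act on $\mathbb C$ by complex conjugation. Hence $\rho$ fixes $\mathbb C(u)$, and $c\rho c=\rho^{-1}$.

For $j=1,\dots,r$, let $\Omega_j$ be the field of Puiseux series in $t_j$ over $\Omega_{j-1}$. Let $\mu_j$ be the automorphism of $\Omega_j$ that fixes $\Omega_{j-1}$ and multiplies $t_j^a$ by $e^{2\pi\sqrt{-1}\,a}$ for rational $a$. Extend all these automorphisms coefficientwise to $\Omega_r$. The $\mu_j$ commute with each other and with $\rho$, because all of them fix $\mathbb C$. Moreover, $c\mu_jc=\mu_j^{-1}$.

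Let $\Omega$ be the algebraic closure of $\mathbb C(u,t)$ inside $\Omega_r$. Let $\Gamma\cong\mathbb Z^q$ be the free abelian group on the symbols $\mu_1,\dots,\mu_r$, together with $\rho$ if $q=r+1$. This group acts on $\Omega$ and fixes $\mathbb C(u,t)$, so its orbits are finite. For each $\gamma\in\Gamma$ we have $c\gamma c=\gamma^{-1}$. Thus $\gamma c$ has order two, and
$$R_\gamma=\{a\in\Omega\mid \gamma c(a)=a\}$$
is a real closed field containing $\mathbb R(u,t)$. We write $R_1$ for the field belonging to the identity. Since $\beta c\beta^{-1}=\beta^2c$,
$$\beta(R_1)=R_{\beta^2}\qquad(\beta\in\Gamma). \tag{3}$$

We next locate $(u,t)$ in $R_\gamma$. Write $\gamma=\rho^{e_0}\mu_1^{e_1}\cdots\mu_r^{e_r}$, with $e_0=0$ if $q=r$.

- The map $\gamma c$ multiplies $t_j^{1/2}$ by $(-1)^{e_j}$. Hence $t_j$ has sign $(-1)^{e_j}$ in $R_\gamma$.
- It fixes the real power series $\sqrt{\eta^2-t_j^2}$. Hence $|t_j|<\eta$.
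- On $\Omega_0$, it is conjugate by a power of $\rho$ to $c$ if $e_0$ is even, and to $c'$ if $e_0$ is odd. Hence $u$ lies in $I$ or in $J$, respectively.

Let $\ell=\ell_{u,t}$, with coefficients in $\mathbb R[u,t]$. For real parameters as in (a), the function $\ell$ has a certificate, and $-\ell$ has none because $C$ has interior points. For real parameters as in (b) or (c), neither has one. Tarski's principle gives the following.

**(P1)** Over $R_1$, the function $\ell$ has a certificate and $-\ell$ has none.

**(P2)** If $\gamma$ is not a square in $\Gamma$, then neither $\ell$ nor $-\ell$ has a certificate over $R_\gamma$.

### 3.2. DESCENT OF CERTIFICATES

Consider the subgroups of finite index in $\Gamma$ that fix, entry by entry, some certificate of $\ell$ over $R_1$. Such subgroups exist by (P1), since orbits are finite. Choose one, $\Lambda$, of least index.

Let $E$ be the subfield of $R_1$ fixed by $\Lambda$. Note that $E\subseteq R_\gamma$ for all $\gamma\in\Lambda$. Since $\ell$ has a certificate with entries in $E$, it has a reduced expression (1) over $E$, with each $d_i$ positive in $R_1$. Put $Z=\sum_{i=0}^m d_iv_iv_i^T$. We claim that
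$$m\ge q. \tag{4}$$

Take square roots $\sqrt{d_i}\in R_1$. The formula $\gamma(\sqrt{d_i})=\chi_i(\gamma)\sqrt{d_i}$ defines homomorphisms $\chi_i:\Lambda\to\{\pm1\}$. The element $d_i$ is positive in $R_\gamma$ exactly when $\gamma c$ fixes its square root. Therefore $\chi_i(\gamma)$ is the sign of $d_i$ in $R_\gamma$.

Suppose that $m<q$. Since $\Lambda\cong\mathbb Z^q$, the quotient of $\Lambda$ by its subgroup of squares has order $2^q>2^m$. Hence some $\gamma\in\Lambda$ that is not a square in $\Lambda$ satisfies
$$\chi_0(\gamma)=\chi_1(\gamma)=\dots=\chi_m(\gamma).$$
For this $\gamma$, either $Z$ or $-Z$ is positive semidefinite over $R_\gamma$. By (P2), $\gamma=\beta^2$ for some $\beta\in\Gamma$, and necessarily $\beta\notin\Lambda$.

By (3), $\beta^{-1}$ is an isomorphism from $R_\gamma$ to $R_1$. It preserves the order and fixes the coefficients of $A$ and $\ell$. Thus $\beta^{-1}Z$ is positive or negative semidefinite over $R_1$, and $\langle\beta^{-1}Z,A\rangle=\ell$. Property (P1) excludes the negative sign. It follows that
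$$\tfrac12\,(Z+\beta^{-1}Z)$$
is a certificate of $\ell$ over $R_1$. It is fixed by $\Lambda$ because $\Gamma$ is abelian, and by $\beta$ because $\beta^2Z=Z$. This contradicts the choice of $\Lambda$ and proves (4).

### 3.3. COUNTING THE VARIABLES

We have found, over $R_1$, parameters in the range of (a) for which $\ell_{u,t}$ has a reduced expression with $m+1\ge q+1$ terms. By Tarski's principle, real parameters with this property exist. From now on, $\ell$ and (1) refer to such real data.

Choose $\xi^0\in C$ with $\ell(\xi^0)=0$. If $\ell$ is a sum of two functions valid for $C\times D$, then both vanish on $\{\xi^0\}\times D$, so neither involves $\zeta$. Hence $\ell$ is also extreme for $C\times D$, and Lemma 2.3 applies.

The matrix $A(\xi^0,\zeta,w)$ is a formulation of $D$. By (1), all its feasible points satisfy
$$v_i^TA(\xi^0,\zeta,w)\,v_i=0,\qquad i=0,\dots,m.$$
By Lemma 2.3, we can solve $m$ of these equations for $m$ coordinates of $w$ and substitute. Therefore $\operatorname{aux}(D)\le k-m\le k-q$. This proves Theorem 3.1. ∎

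## 4. Sums of Fractional Terms

We now consider $\sum_{i=1}^n x_i/y_i$ in $2n$ distinct variables. Except in Section 4.5, the bounds of each term satisfy $0<x^L<x^U$ and $0<y^L<y^U$. Let $g_i$ be the convex envelope of the $i$th term over its rectangle. By separability, the epigraph of the envelope of the sum is
$$C=\Big\{(x,y,z)\ \Big|\ (x,y)\text{ lies in the box},\ z\ge\sum_i g_i(x_i,y_i)\Big\}.$$
Section 4.1 describes the supporting planes of one term. Sections 4.2 and 4.3 bound $\operatorname{aux}(C)$ from below and from above. The remaining subsections discuss and extend the result.

### 4.1. SUPPORTING PLANES OF $x/y$

We drop the index $i$ and put the envelope of [18] in dual form. Let $\lambda=(x-x^L)/(x^U-x^L)$ and
$$\pi_0=\frac{\sqrt{x^L}}{y^U},\qquad \pi_1=\frac{\sqrt{x^L}}{y^L},\qquad \pi_2=\frac{\sqrt{x^U}}{y^U},\qquad \pi_3=\frac{\sqrt{x^U}}{y^L}.$$
Both $\pi_1$ and $\pi_2$ lie strictly between $\pi_0$ and $\pi_3$. The term is wide if $\pi_2\le\pi_1$, and narrow if $\pi_1<\pi_2$.

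For $p>0$, let $Y_L(p)$ and $Y_U(p)$ be the points of $[y^L,y^U]$ nearest to $\sqrt{x^L}/p$ and $\sqrt{x^U}/p$. They minimize $x^L/y+p^2y$ and $x^U/y+p^2y$ over this interval. Hence
$$L(p)=(1-\lambda)\Big(\frac{x^L}{Y_L}+p^2Y_L\Big)+\lambda\Big(\frac{x^U}{Y_U}+p^2Y_U\Big)-p^2y$$
is an affine function of $(x,y)$ that underestimates $x/y$ on the rectangle. Its derivative in $p$ is
$$L'(p)=2p\,\big(Y(p)-y\big),\qquad Y=(1-\lambda)Y_L+\lambda Y_U. \tag{5}$$
On $[\pi_0,\pi_3]$, the function $Y$ is continuous and nonincreasing, and it runs from $y^U$ to $y^L$. When $Y(p)=y$, convexity of $g$ gives $L(p)=(1-\lambda)x^L/Y_L+\lambda x^U/Y_U\ge g(x,y)$. Consequently,
$$g(x,y)=\max_{\pi_0\le p\le\pi_3}L(p). \tag{6}$$

On the intervals $P^-=[\pi_0,\min\{\pi_1,\pi_2\}]$ and $P^+=[\max\{\pi_1,\pi_2\},\pi_3]$, the function $L$ agrees, respectively, with the polynomials
$$Q^-(p)=\lambda\frac{x^U}{y^U}+2(1-\lambda)\sqrt{x^L}\,p+(\lambda y^U-y)\,p^2,$$
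$$Q^+(p)=(1-\lambda)\frac{x^L}{y^L}+2\lambda\sqrt{x^U}\,p+\big((1-\lambda)y^L-y\big)\,p^2.$$

### 4.2. THE LOWER BOUND

Consider the polynomial family
$$\ell=z-\sum_{i=1}^nQ_i^+(p_i). \tag{7}$$

Suppose first that each $p_i$ is interior to $P_i^+$. The point given by $\lambda_i=1/2$ and $y_i=Y_i(p_i)$ is interior to the box. At this point $Y_i$ is strictly decreasing near $p_i$, so by (5) the maximizer in (6) is unique. Each $g_i$ is therefore differentiable there, with tangent plane $Q_i^+(p_i)$. Hence $\ell$ is extreme for $C$.

Suppose next that $0<p_i<\pi_{1,i}$ for some $i$, the other parameters being arbitrary. On the edge $x=x^L$ of any term,
$$Q^+(p)=\frac{x^L}{y^L}-p^2(y-y^L),$$
whereas $x^L/y$ has slope $-\pi_1^2$ at $y^L$. Set all $x_j$ and $y_j$ to their lower bounds, increase $y_i$ slightly, and let $z=\sum_j x_j/y_j$. This gives a point of $C$ with $\ell<0$. Since $\ell>0$ for large $z$, the function $\ell$ cuts $C$.

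Now put $p_i=\pi_{1,i}+t_i$ for each of the $r$ wide terms. For these terms, $\pi_{1,i}$ is the left endpoint of $P_i^+$. If there are narrow terms, choose one and put $p=u$ for it, with $I=(\pi_2,\pi_3)$ and $J=(0,\pi_1)$. Fix the parameters of the other narrow terms in the interiors of their intervals $P_i^+$. If there are no narrow terms, the family does not involve $u$ and $I$ is arbitrary.

For small $\eta$, conditions (a) and (b) of Theorem 3.1 hold, and (c) holds if $s\ge1$. Thus
$$\operatorname{aux}(C\times D)\ge r+\min\{s,1\}+\operatorname{aux}(D) \tag{8}$$
for every convex set $D$ with interior points.

### 4.3. A MATCHING FORMULATION

For a wide term, we use the disjunctive description of [18]. It states that $g=\min_vW(x,y,v)$, where
$$W=\frac{x^L(1-\lambda)^2}{v}+\frac{x^U\lambda^2}{y-v}$$
on the polyhedron
$$(1-\lambda)y^L\le v\le(1-\lambda)y^U,\qquad \lambda y^L\le y-v\le\lambda y^U,$$
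and $W=+\infty$ elsewhere. By Lemma 2.4, $W$ is spectrahedral.

For a narrow term, the envelope has a crease along a diagonal of the rectangle. The jump in slope across this crease provides the slack needed to share a variable. Put
$$\delta=(1-\lambda)y^L+\lambda y^U-y,\qquad \kappa=\pi_2^2-\pi_1^2>0.$$
For a sign $\sigma$, let $g^\sigma=\max_{p\in P^\sigma}Q^\sigma(p)$ and $\nu^\sigma=\max\{0,-\sigma\delta\}$.

On $[\pi_1,\pi_2]$ we have $Y-y=\delta$, so $L(\pi_2)-L(\pi_1)=\kappa\delta$. If $\delta\ge0$, then $L$ is nondecreasing on $[\pi_0,\pi_2]$. In that case $g^+=g$ and $g^-=L(\pi_1)\le g-\kappa\delta$. The case $\delta\le0$ is symmetric. Hence
$$g^\sigma\le g-\kappa\nu^\sigma,\qquad\text{and}\qquad g^\sigma=g\ \text{ if }\ \sigma\delta\ge0. \tag{9}$$

**LEMMA 4.1.** *For each narrow term, sign $\sigma$ and $\epsilon>0$, there is a spectrahedral function $G^\sigma(x,y,\tau)$, infinite unless $(x,y)$ lies in the rectangle and $\tau\ge0$, such that on the rectangle*
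$$G^\sigma\ge g^\sigma,\qquad\text{and}\qquad G^\sigma\le g^\sigma+\epsilon\tau\ \text{ whenever }\ \tau\ge\nu^\sigma.$$

*Proof.* Choose $M>1$, and then $\theta>0$, so that $\pi_2^2/(M-1)+M\theta^2\le\epsilon$. Cover $P^\sigma$ by finitely many intervals $[c_j-\theta,c_j+\theta]$ with $c_j\in P^\sigma$. For $(x,y)$ in the rectangle and $\tau\geq0$, define
$$G^\sigma=\max_j\ \sup_{p\in\mathbb R}\Big\{Q^\sigma(p)-M\tau\big((p-c_j)^2-\theta^2\big)\Big\}.$$
The inequality $z\ge G^\sigma$ says that finitely many quadratics in $p$ are nonnegative on $\mathbb R$. Their coefficients are affine in $(x,y,\tau,z)$, so each condition is a $2\times2$ linear matrix inequality. The covering property gives $G^\sigma\ge g^\sigma$.

For the upper bound, we estimate $Q^\sigma$ outside $P^\sigma$. By (5), its outward derivative is at most $0$ at the endpoint $\pi_0$ or $\pi_3$, and at most $2\pi_2\nu^\sigma$ at the endpoint $\pi_1$ or $\pi_2$. Its leading coefficient is at most $\nu^\sigma$, since $(1-\lambda)y^L-y\le0$ and $\lambda y^U-y\le\delta$. Let $h$ be the distance from $p$ to $P^\sigma$. Expanding about the nearest point of $P^\sigma$ gives
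$$Q^\sigma(p)\le g^\sigma+\nu^\sigma(2\pi_2h+h^2).$$
Since $|p-c_j|\ge h$, for $\tau\ge\nu^\sigma$ we obtain
$$G^\sigma\le g^\sigma+\tau\,\sup_{h\ge0}\big\{2\pi_2h-(M-1)h^2+M\theta^2\big\}\le g^\sigma+\epsilon\tau.\qquad∎$$

Suppose that $s\ge1$, and number the narrow terms $1,\dots,s$. Apply the lemma to each with $\epsilon=\min_i\kappa_i/s$. Introduce a single variable $w$ and define
$$\tau_\sigma=\frac12\Big(w-\sum_{i=1}^s\sigma_i\delta_i\Big),\qquad H=\max_{\sigma\in\{\pm1\}^s}\ \sum_{i=1}^sG_i^{\sigma_i}(x_i,y_i,\tau_\sigma).$$
Choosing $\sigma$ with all $\sigma_i\delta_i\ge0$ shows, by (9), that $H\ge\sum_{i\le s}g_i$ for every $w$.

At $w=\sum_i|\delta_i|$, we have $\tau_\sigma=\sum_i\nu_i^{\sigma_i}$ for every $\sigma$. Lemma 4.1 and (9) then give
$$\sum_{i\le s}G_i^{\sigma_i}\le\sum_{i\le s}g_i-\sum_{i\le s}\kappa_i\nu_i^{\sigma_i}+s\epsilon\,\tau_\sigma\le\sum_{i\le s}g_i.$$
Therefore $\min_wH=\sum_{i\le s}g_i$.

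By Lemma 2.4, the function $H+\sum_{i>s}W_i$ is spectrahedral, where $H$ is omitted if $s=0$. Its epigraph projects onto $C$ along $w$ and the $r$ variables $v_i$. Together with (8), applied once for each sum, this establishes the main result.

**THEOREM 4.2.** *Let $C$ be the epigraph of the convex envelope of $\sum_i x_i/y_i$, in distinct variables, over a full-dimensional box in the open positive orthant. If $r$ terms are wide and $s$ are narrow, then*
$$\operatorname{aux}(C)=r+\min\{s,1\}.$$
*For several such sums in disjoint sets of variables, each with its own epigraph variable, the counts add:*
$$\operatorname{aux}(C_1\times\dots\times C_l)=\operatorname{aux}(C_1)+\dots+\operatorname{aux}(C_l).$$

### 4.4. COMPARISON WITH EARLIER FORMULATIONS

For a single term over a positive rectangle, the count is one. So one of the two variables in [18] can be removed, as noted there, but no method removes both. For sums, the rectangles used as examples in [18] fall on opposite sides of the threshold.

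**EXAMPLE 4.3.** *A term over $[1,3]\times[1,3]$ is wide, and a sum of $n$ such terms needs $n$ auxiliary variables. The linear-size formulation of [18] thus has fewer than three times the minimum number. A term over $[2,4]\times[3,3.4]$ is narrow, and a sum of $n$ such terms needs exactly one.*

**EXAMPLE 4.4.** *Let every term range over $[1,4]\times[1,b]$. The count is $1$ for $1<b<2$ and jumps to $n$ at $b=2$. If each term instead keeps its own epigraph variable, as in a factorable relaxation, then exactly $n$ further variables are needed for every $b>1$.*

### 4.5. NUMERATORS OF ARBITRARY SIGN

Nonzero coefficients and negative denominators can be absorbed by rescaling the variables. It remains to consider a term with $y^L>0$ and $x^L\le0$. We show that its envelope is spectrahedral.

Let $\psi_L(b)$ and $\psi_U(b)$ be the minima of $x^L/y+by$ and $x^U/y+by$ over $[y^L,y^U]$. The largest affine underestimator with slope $-b$ in $y$ is
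$$(1-\lambda)\psi_L(b)+\lambda\psi_U(b)-by, \tag{10}$$
and $g$ is the supremum of (10) over $b\in\mathbb R$. Since $x^L/y$ is concave and nondecreasing, $\psi_L$ is piecewise linear and equals $x^L/y^L+by^L$ for $b\ge0$. If $x^U\le0$, then $\psi_U$ is also piecewise linear, and $g$ is polyhedral.

If $x^U>0$, then (10) equals $Q^+(p)$ for $b=p^2$ with $p\in[\pi_2,\pi_3]$. For other $b$, it is piecewise linear with finitely many fixed breakpoints. It is bounded above by $x/y$, so its supremum over each linear piece is attained at a breakpoint. Furthermore, $Q^+(p)\le x/y$ for *every* real $p$, because
$$\frac{x^L}{y^L}-p^2(y-y^L)\le \frac{x^L}{y}\qquad\text{and}\qquad 2\sqrt{x^U}\,p-p^2y\le\frac{x^U}{y}.$$
Hence $g$ is the maximum of $\sup_{p\in\mathbb R}Q^+(p)$ and finitely many affine functions, and so it is spectrahedral.

By Lemma 2.4, adding such terms does not increase the count. Fixing their variables shows that it does not decrease the count either. We obtain:

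**COROLLARY 4.5.** *Theorem 4.2 holds over every full-dimensional box with all $y_i^L>0$, provided that $r$ and $s$ count only the terms with $x_i^L>0$.*

### 4.6. SIZE OF THE MATRICES

The formulation of Section 4.3 is exponentially large. For a bounded number of variables this cannot be avoided. The proof bounds the degree of the boundary, an approach used in [6]; see also [17].

**PROPOSITION 4.6.** *Let $C$ be as in Theorem 4.2, with $n$ terms. Any formulation with $k$ auxiliary variables and a matrix of order $N$ satisfies $(N+2)^{k+1}\ge2^n$.*

*Proof.* By (5) and (6), each $g_i$ agrees on nonempty open sets with each of the two distinct rational functions
$$\lambda\frac{x^U}{y^U}+\frac{(1-\lambda)^2x^L}{y-\lambda y^U},\qquad (1-\lambda)\frac{x^L}{y^L}+\frac{\lambda^2x^U}{y-(1-\lambda)y^L}.$$
The boundary of $C$ therefore contains open pieces of the graphs of $2^n$ distinct rational functions. A nonzero polynomial vanishing on all these pieces has degree at least $2^n$ in $z$. Put $\Delta=(N+2)^{k+1}$. Choose a finite subset $X$ of the pieces such that every polynomial of degree at most $\Delta$ vanishing on $X$ vanishes on all of them.

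By Lemma 2.2, assume that $A(\xi,w)$ is strictly feasible, where $\xi=(x,y,z)\in\mathbb R^d$. Choose $T$ so that a strictly feasible point, and a lift of each point of $X$, satisfy $\|w\|<T$. The projection $O$ of $\{A\succ0,\ \|w\|<T\}$ is open and convex, and its closure contains $X$. Let
$$F=(T^2-\|w\|^2)\det A.$$
On the fiber over $\xi\in O$, the function $\log F$ has negative definite Hessian in $w$ and tends to $-\infty$ at the boundary. It has a unique maximizer $w(\xi)$, which is analytic in $\xi$.

The points $(\xi,w,e)=(\xi,w(\xi),F(\xi,w(\xi)))$ form a connected set of nonsingular solutions of the $k+1$ equations $\nabla_wF=0$ and $F=e$. By Bézout's inequality, they lie on an irreducible variety of dimension $d$ and degree at most $\Delta$. Projecting out $w$ gives an irreducible polynomial $\Phi(\xi,e)$ of degree at most $\Delta$ that vanishes at these points. Since $e>0$ there, $\Phi$ is not a multiple of $e$, and so $\Phi(\xi,0)$ is not identically zero.

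As $\xi\in O$ tends to a point of $X$, the value $F(\xi,w(\xi))$ tends to zero. Otherwise that point would have a lift with $A\succ0$ and would be interior to $C$. Thus $\Phi(\xi,0)$ vanishes on $X$, and $\Delta\ge2^n$. ∎

In particular, formulations of polynomial size need $\Omega(n/\log n)$ auxiliary variables even when all terms are narrow.

## 5. Generalizations

### 5.1. FUNCTIONS CONCAVE IN ONE VARIABLE

Let $f(x,y)$ be real valued on $[x^L,x^U]\times B$, where $B\subset\mathbb R^m$ is a box. Assume that $f$ is concave in $x$, and that $f(x^L,\cdot)$ and $f(x^U,\cdot)$, extended by $+\infty$ outside $B$, are spectrahedral. The disjunctive construction of [18, Section 4] gives the convex envelope as
$$\min_{v\in\mathbb R^m}\ (1-\lambda)\,f\Big(x^L,\frac{v}{1-\lambda}\Big)+\lambda\, f\Big(x^U,\frac{y-v}{\lambda}\Big). \tag{11}$$
Here a summand of weight zero equals $0$ if its numerator vanishes, and $+\infty$ otherwise.

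Both summands are spectrahedral: homogenize the two matrix inequalities, and add the linear constraints $0\le\lambda\le1$, $v\in(1-\lambda)B$ and $y-v\in\lambda B$. By Lemma 2.4, the $m$ variables $v$ suffice.

Now take $f=\sum_{i=1}^m x/y_i$ over a full-dimensional positive box. It satisfies these assumptions by Lemma 2.4. Formula (11) separates, so the envelope is $\sum_ig_i(x,y_i)$, as also follows from Rikun's theorem [14]. In Section 4.2, the points of tangency have all $\lambda_i=1/2$ and the violating points have all $\lambda_i=0$. That argument therefore applies unchanged to a common numerator. The upper bound follows from Section 4.3 by identifying the $x_i$. This proves:

**THEOREM 5.1.** *Under the above assumptions on $f$, the epigraph of its convex envelope has a formulation with $m$ auxiliary variables. For $f=\sum_{i=1}^m x/y_i$ over a full-dimensional positive box, with $r$ wide and $s$ narrow terms, the least number is $r+\min\{s,1\}$. In particular, the bound $m$ is attained.*

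This epigraph is the convex hull of two spectrahedra in $\mathbb R^{m+2}$. For every $d\geq3$, we thus have two spectrahedra in $\mathbb R^d$ whose convex hull needs exactly $d-2$ auxiliary variables. This is a semidefinite counterpart of the theorem of [5], with no restriction on size.

### 5.2. SUMS OF HUBER FUNCTIONS

Theorem 3.1 also applies outside fractional programming.

**EXAMPLE 5.2.** *Let $h(x)=x^2$ for $|x|\le1$ and $h(x)=2|x|-1$ otherwise, and let $C$ be the epigraph of $\sum_{i=1}^nh(x_i)$. Consider*
$$\ell=z-\sum_i(2p_ix_i-p_i^2),\qquad p_i=1-t_i.$$
*For $t\in(0,1)^n$, this is the tangent inequality at $x=p$, so it is extreme. If some $t_i<0$, letting $x_i\to\infty$ shows that $\ell$ cuts $C$. Hence $\operatorname{aux}(C)\ge n$. Since $h(x)=\min_w\{w^2+2|x-w|\}$, Lemma 2.4 gives $\operatorname{aux}(C)=n$.*

## 6. Conclusions

We have determined the least number of auxiliary variables in an exact semidefinite description of the convex envelope of a sum of ratios $x_i/y_i$ in distinct variables over a box. For a wide term, a family of supporting planes becomes invalid as soon as it stops being tangent, and this forces a variable of its own. For a narrow term, the family remains valid a little longer, and all such terms can share one variable.

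The minimal formulations are large, and we do not propose them for computation. They show that the lower bound is sharp. The exact count for general affine numerators, and the best trade-off between variables and matrix size, are left open.
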